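# Source Anonymity for Random Walk Decentralized Learning with a Public Route

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning scheme of Egger, Lage, Bitar and Wachter-Zeh, a user encrypts the updated model for a randomly chosen destination, and a random walk delivers it. The destination should not learn who the source was. We ask how much of this anonymity survives if the destination is shown the entire route of the walk, together with the time and place of every other update. We measure the loss against the ideal entropy log N, where N is the number of users. On random regular graphs, the optimal loss tends to exactly one nat. On vertex-transitive graphs, it is bounded by an absolute constant. For arbitrary connected graphs, we use effective resistances to design destination distributions with loss at most log log N + 12, under which all users update equally often. This is optimal up to the additive constant, already on planar cubic graphs, where uniformly chosen destinations can lose a constant fraction of log N.

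## I. Introduction

Decentralized learning lets users train a common model without a server. In its random walk (RW) form, a single model travels through the communication graph and is updated with local data along the way. Each update carries information about the data behind it. The usual remedy is to add noise [2], which costs accuracy.

Egger et al. [1] proposed to hide the author of an update instead. The updating node draws a destination and encrypts the model under that node's public key. The RW then moves on, and the next update takes place when the destination is hit. For random regular graphs (RRGs), and under approximations of the hitting and return time distributions, they design destination distributions that keep the source hidden from a destination that uses the return time of the RW as side information.

Hiding the endpoints of a communication has a long history. Messages can ride on buses that tour the network [3], and RWs can be combined with key-private encryption [4]. Randomized routes can hide a receiver from a global observer [5], and peer-run mix networks with cover traffic were recently applied to decentralized learning [6]. For unencrypted gossip on general graphs, Guerraoui et al. [7] prove differentially private source anonymity on expanders and rule it out on poorly connected graphs. These works concern other protocols and do not quantify the leakage of the scheme in [1].

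The return time tells the destination only how long the RW was away. A node that monitors links, or compares records with others, can also learn where the RW went. It is therefore natural to ask whether the anonymity in [1] depends on the route being secret. To our knowledge, this question has not been studied.

We show that it depends on this very little. We reveal the whole route and all other updates, and we make no approximation of the RW. On an RRG, the source remains hidden among effectively N/e users, and no choice of destination distributions is asymptotically better. On every connected graph, a suitable choice hides it among effectively Ω(N/log N) users, and this order cannot be improved in general. We also determine, up to a constant factor, the additional price of making the sequence of updating nodes mix quickly.

## II. Model and Anonymity Measure

Let $G=(V,E)$ be a connected simple graph with $N\ge3$ nodes. Logarithms are natural unless a base is shown.

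A *rule* is a stochastic matrix $Q$ on $V$ with zero diagonal, together with a stationary distribution. Row $i$ is the destination distribution of node $i$, called $p_{D_i}$ in [1]. The updating nodes $J_0,J_1,\dots$ form the corresponding stationary Markov chain. The route $X=(X_t)_{t\ge0}$ is a simple RW that starts at $J_0$ and is otherwise independent of this chain. Updates occur at the times
$$\tau_0=0,\qquad \tau_{g+1}=\min\{t>\tau_g: X_t=J_{g+1}\}.$$

A rule is *fair* if its stationary distribution is uniform. The *gap* of a fair rule is one minus the second largest eigenvalue of $(Q+Q^\top)/2$. The *uniform rule* $Q_{\rm u}$ has all off-diagonal entries equal to $1/(N-1)$.

Fix $g\ge1$. We consider two kinds of side information about the source $J_g$.

- The *full side information* is $Z_g=(X,(\tau_h)_{h\ne g})$. It contains the past and future route and reveals every $J_h$ with $h\neq g$.
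- The *last excursion* is $Y_g=(J_{g+1},\mathcal X_g)$. Here $\mathcal X_g$ is the set of nodes visited between the delivery at time $\tau_{g+1}$ and the preceding visit to $J_{g+1}$, or time $0$ if there is no such visit.

As in [1] and [8], we measure anonymity by entropy.

**Definition 1.** The anonymity of a rule under these two kinds of side information is
$$\alpha(Q)=H(J_g\mid Z_g),\qquad \bar\alpha(Q)=\limsup_{g\to\infty}H(J_g\mid Y_g).$$
Its *loss* is $\log N-\alpha(Q)$.

Lemma 1 below shows that $\alpha(Q)$ does not depend on $g$. Since $Y_g$ is a function of $Z_g$, we have $\alpha\le\bar\alpha\le\log N$. The destination's return times, and the neighbors that hand it the RW, are also functions of $Z_g$. Lower bounds on $\alpha$ therefore cover them as well.

**Remark 1.** As in [1], we study what the traffic reveals, and not what the decrypted model reveals. We assume that ciphertexts do not disclose their addressee [9], and that link encryption hides where a ciphertext is replaced. No anonymity is possible against $J_{g-1}$, who chose the source. Unlike [1], we average over destinations. On general graphs this is necessary, since the center of a star can always identify its source from $Y_g$.

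## III. Source Anonymity on Homogeneous Graphs

We first reduce the side information to a single integer and relate its entropy to effective resistances. We then treat graphs on which the uniform rule is already good. All proofs are in the Appendix.

### A. On Excursions and Effective Resistances

Write $(K,I,J)=(J_0,J_1,J_2)$, so that $I$ is the source and $J$ is the destination. Let $T_v=\min\{t\ge0:X_t=v\}$, and let $M(v)$ be the number of visits to $J$ during $[0,T_v)$. Define
$$M=M(I),\qquad B=\{v\notin\{K,J\}: M(v)=M\}.$$
Thus $B$ consists of the nodes that the RW discovers during the same absence from $J$ as the source.

**Lemma 1.** For every rule and every $g\ge1$,
$$H(J_g\mid Z_g)=H(I\mid X,J,M)=H(I\mid K,J)-H(M\mid X,J).$$
Moreover, $\alpha(Q)\le\mathbb E\log|B|$, with equality for $Q_{\rm u}$.

Let $R(u,v)$ be the effective resistance between two nodes when every edge has unit resistance. Let $R(j,S)$ be the resistance between $j$ and a set $S\not\ni j$ contracted to one node. We use the following standard facts [10], [11].

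The function $R$ is a metric with $2/N\le R(u,v)\le N-1$ for $u\ne v$. It satisfies $R(u,v)=(e_u-e_v)^\top\mathbf L^+(e_u-e_v)$, where $\mathbf L^+$ is the pseudoinverse of the Laplacian $\mathbf L$. The excursions from $j$, that is, the parts of the route between consecutive visits to $j$, are i.i.d., and
$$\Pr(\text{an excursion from } j \text{ meets } S)=\frac1{\deg(j)R(j,S)}.\tag{1}$$
For an RW started at $v$ and nodes $o\ne j$,
$$\Pr\nolimits_v(T_o<T_j)=\frac{R(v,j)+R(o,j)-R(v,o)}{2R(o,j)}.\tag{2}$$

The integer $M$ can be polynomially large in $N$. To describe it, however, it suffices to count the excursions that meet a possible source.

**Lemma 2.** Suppose that every pair $(i,j)$ in the support of $(I,J)$ is assigned a set $S(i,j)$ that contains $i$ but not $j$, and that $R(i,j)\le\beta R(j,S(i,j))$. Then
$$H(M\mid X,J)\le H(S(I,J)\mid J)+1+\log(1+\beta).$$

### B. Random Regular and Vertex-Transitive Graphs

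For the graphs studied in [1], we obtain the exact limit of the optimal loss.

**Theorem 1.** Fix $c\ge3$ and let $G$ be a uniformly random $c$-regular graph on $N$ nodes. As $N\to\infty$, in probability over $G$,
$$\log N-\alpha(Q_{\rm u})\to1\qquad\text{and}\qquad \log N-\sup_Q\alpha(Q)\to1.$$
Under $Q_{\rm u}$, the law of $|B|/N$ converges to the uniform distribution on $[0,1]$.

The supremum includes unfair rules and rules based on distances. A bounded loss does not require expansion, as the next result shows.

**Theorem 2.** On every connected vertex-transitive graph,
$$\alpha(Q_{\rm u})\ge\log(N-2)-6.$$
On the cycle, the loss of $Q_{\rm u}$ tends to $1$ as $N\to\infty$.

## IV. Source Anonymity on Arbitrary Graphs

In a general graph, some nodes are much easier to reach than others. An easily reached destination cuts the route into many short excursions and thereby separates the sources that are hard to reach. A good rule should pair nodes of a comparable scale.

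To apply Lemma 2, we need each destination to be far from the *set* of its possible sources. Being far from each of them is not sufficient, as the center of a star shows. A reference node closes this gap.

**Lemma 3.** For $o\ne j$ and a nonempty set $S\not\ni j$,
$$R(j,S)\ge\frac12\min_{v\in S}\big(R(v,j)+R(o,j)-R(o,v)\big).$$

Within a thin shell around $o$, the last two terms nearly cancel, so distance from each source does imply distance from the set. Let $\Lambda$ be the ratio of the largest to the smallest resistance between distinct nodes. Only $O(\log(2\Lambda))$ shells are needed, which leads to the following statement.

**Lemma 4.** Let $L=6\log(2\Lambda)$, let $W\subseteq V$ have $n\ge4L+1$ nodes, and put $m=\lfloor(n-1)/(4L)\rfloor$. There are a nonempty set $P\subseteq W$ with $|P|\le4m$ and a symmetric rule $Q_P$ on $P$, started uniformly on $P$, such that
$$\alpha(Q_P)\ge\log m-1-\log100.$$

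Here the RW still moves on all of $G$. We apply Lemma 4 repeatedly to partition $V$. Partitions into parts of small resistance diameter are known [12]. Our parts serve a different purpose, since each node must be far from its sources relative to the diameter of its part.

The convergence of learning with Markovian sampling depends on how fast the updating nodes mix [13]. We therefore also prescribe a gap.

**Theorem 3.** For every connected graph and every $\gamma\in[0,1]$, there is a symmetric fair rule $Q$ with gap at least $\gamma$ and
$$\begin{aligned}\alpha(Q)&\ge\log N-\log\log(2\Lambda)-2\gamma\log N-11\\&\ge\log N-\log\log N-2\gamma\log N-12.\end{aligned}$$
The rule is computable in polynomial time. Its mean iteration time is at most twice that of $Q_{\rm u}$.

Both non-constant loss terms are necessary, even if the destination learns only the last excursion.

**Theorem 4.** There are constants $C,c_0>0$ and a sequence of connected planar $3$-regular graphs, whose orders tend to infinity with bounded successive ratios, on which every rule satisfies
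$$\bar\alpha(Q)\le\log N-\log\log N+C.$$
On the same graphs, every fair rule with gap at least $\gamma$ satisfies
$$\bar\alpha(Q)\le\log N-\log\log N-c_0\gamma\log N+C.$$

Combining the two theorems gives our main result.

**Corollary 1.** Over connected graphs with at most $N$ nodes, the worst case of the optimal loss is
$$\log\log N+O(1).$$
For fair rules with gap at least $\gamma\in[0,1]$, it is $\log\log N+\Theta(\gamma\log N)+O(1)$. Both statements remain true with $\bar\alpha$ in place of $\alpha$.

In the worst case, fairness and a gap of $1/\log N$ thus cost only a constant. The same holds for all side information beyond the last excursion. In contrast, $Q_{\rm u}$ has gap greater than one, so it loses $\Omega(\log N)$ on the graphs of Theorem 4. Regularity alone does not make uniform destinations safe.

## V. Conclusion

Source anonymity in RW learning largely survives the publication of the route. The optimal loss tends to one nat on RRGs, is bounded on vertex-transitive graphs, and equals log log N + O(1) on the worst graphs. These guarantees are averages over updates. We have not optimized the additive constants, and the bound in Theorem 3 is informative only for large networks. A formula for the optimal loss of each individual graph remains open.

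## Appendix

The geometric distribution maximizes entropy for a given mean. Hence every random variable $U$ with values in $\{0,1,2,\dots\}$ satisfies
$$H(U)\le1+\log(1+\mathbb EU).\tag{3}$$

### A. Proof of Lemma 1

Given $X$, the sequence $(J_h)$ is a Markov chain with matrix $Q$ started at $X_0$. Call a node $v$ *consistent* if, starting at time $\tau_{g-1}$, waiting first for $v$ and then for $J_{g+1}$ ends at time $\tau_{g+1}$. Given $Z_g$, the probability of $J_g=v$ is proportional to $Q(J_{g-1},v)Q(v,J_{g+1})$ for consistent $v$, and is zero otherwise.

This posterior depends only on the route from time $\tau_{g-1}$ onward and on $\tau_{g+1}-\tau_{g-1}$. By stationarity and the strong Markov property, we may take $g=1$.

The time $\tau_2$ is the $(M+1)$-st visit to $J$, so $(X,\tau_2)$ and $(X,J,M)$ determine each other. This gives the first equality. For the second, note that $M$ is a function of $(X,I,J)$ and that $H(I\mid X,J)=H(I\mid K,J)$. Finally, the posterior is supported on $B$, and it is uniform on $B$ under $Q_{\rm u}$. ∎

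### B. Proof of Lemma 2 and Lemma 3

For Lemma 2, put $S=S(I,J)$. Let $M'=0$ if $T_I<T_J$. Otherwise, let $M'$ count the excursions from $J$ that meet $S$, up to and including the first one that meets $I$. Then $(X,J,S,M')$ determines $M$.

Condition on $(K,I,J)$. By (1), an excursion that meets $S$ also meets $I$ with probability $R(J,S)/R(I,J)\ge1/\beta$. Hence $\mathbb EM'\le\beta$. The claim follows from $H(M\mid X,J)\le H(S\mid J)+H(M')$ and (3).

For Lemma 3, let $p=\min_{v\in S}\Pr_v(T_o<T_j)$. By the strong Markov property, an excursion from $j$ that meets $S$ also meets $o$ with probability at least $p$. Thus (1) gives $R(j,S)\ge pR(j,o)$. Now insert (2). ∎

### C. Proof of Theorem 1

We use two known properties of RRGs. There is a constant $\lambda<1$ such that, with probability tending to one, all eigenvalues of the transition matrix $\mathbf P$ on $\mathbf 1^\perp$ lie in $[-\lambda,\lambda]$ [14]. For each fixed $t$, the fraction of nodes whose ball of radius $t$ is a tree tends to one in probability [15]. By passing to subsequences, it suffices to treat a deterministic sequence of graphs with these properties.

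*Resistances.* We have
$$cR(u,v)=\sum_{t\ge0}(e_u-e_v)^\top\mathbf P^t(e_u-e_v)\le\frac2{1-\lambda},\tag{4}$$
where the $t$-th term is at most $2\lambda^t$ in absolute value. Let $u,v$ be independent and uniform. With probability tending to one, the $t$-th term equals twice the $t$-step return probability on the infinite $c$-regular tree. Hence $R(u,v)$ converges in probability to a constant $r>0$.

*The size of $B$.* Fix $s\ge1$. For now, let $K,I,J,V_1,\dots,V_s$ be independent uniform nodes, with the RW started at $K$. They are distinct with probability tending to one. Let $A$ be the set of these nodes.

Observe the RW only on $A$ and delete consecutive repetitions. The result is the RW on the reduced network whose Laplacian $\mathbf L_A$ is the Schur complement of $\mathbf L$ onto $A$. This reduction preserves the resistances within $A$ [10]. Therefore
$$\mathbf L_A^+=-\tfrac12\,\Pi\,(R(u,v))_{u,v\in A}\,\Pi,$$
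where $\Pi$ is the projection onto $\mathbf 1^\perp$. It follows that $\mathbf L_A\to(2/r)\Pi$ in probability. The transition matrix of the observed RW thus converges to that of the complete graph on $A$.

The event $V_1,\dots,V_s\in B$ says that, after first hitting $\{I,V_1,\dots,V_s\}$, the RW visits the other $s$ nodes of this set before $J$. On the complete graph, this has probability $1/(s+1)$ by symmetry. The event is decided in almost surely finite time, so its probability is continuous in the transition matrix at this limit. Averaging over $V_1,\dots,V_s$ gives
$$\mathbb E[(|B|/N)^s\mid K,I,J]\to\frac1{s+1}$$
in probability. By polynomial approximation, every continuous function $\phi$ on $[0,1]$ satisfies
$$\mathbb E[\phi(|B|/N)\mid K,I,J]\to\int_0^1\phi(x)\,dx\tag{5}$$
in probability under the uniform law $\nu$ on $V^3$.

The left side of (5) is a bounded function of the triple and does not depend on the rule. For every law $\mu$ on $V^3$ and every event $F$, data processing gives
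$$\mu(F)\log\frac1{\nu(F)}\le D(\mu\|\nu)+\log2.$$
So (5) also holds, in probability and in mean, under any sequence of laws with $D(\mu\|\nu)=O(1)$.

*The uniform rule.* Its triple has divergence $2\log(N/(N-1))$ from $\nu$, so $|B|/N$ is asymptotically uniform. By (1) and (4), $\mathbb EM\le2/(1-\lambda)$. Given $(X,J)$, the source is uniform on at least $N-2$ nodes. Hence, for every integer $m\ge1$,
$$\Pr(|B|\le\varepsilon N)\le\Pr(M\ge m)+\frac{m\varepsilon N}{N-2}.$$
With $m=\lceil\varepsilon^{-1/2}\rceil$, the right side is $O(\sqrt\varepsilon)$ uniformly in $N$. Thus $\log(|B|/N)$ is uniformly integrable, and Lemma 1 gives
$$\alpha(Q_{\rm u})-\log N\to\int_0^1\log x\,dx=-1.$$

*Other rules.* It suffices to consider rules with $\alpha(Q)\ge\log N-2$. By stationarity,
$$H(K)\ge H(J\mid I)=H(I\mid K)\ge\alpha(Q).$$
Thus $H(K,I,J)\ge3\log N-6$, which means $D(\mu\|\nu)\le6$. Apply Lemma 1 and (5) with $\phi(x)=\log\max(x,\varepsilon)$. This gives $\alpha(Q)\le\log N-1+\varepsilon+o(1)$ along any sequence of such rules. Finally, let $\varepsilon\to0$. ∎

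### D. Proof of Theorem 2

Fix $j$ and $\rho>0$ such that $S=\{v:R(j,v)\ge\rho\}$ is nonempty. We first show that
$$R(j,S)\ge\rho/2.\tag{6}$$
Let $f=R(j,\cdot)$ and $u=\min(f,\rho)$. By transitivity, $\mathbf L^+$ has a constant diagonal, so $\mathbf Lf=2(\mathbf 1/N-e_j)$. Truncation is monotone and $1$-Lipschitz. Comparing edge by edge, we get
$$u^\top\mathbf Lu\le u^\top\mathbf Lf=\frac2N\sum_vu(v)\le2\rho.$$
The function $u/\rho$ equals $0$ at $j$ and $1$ on $S$. By the Dirichlet principle, its energy is at least $1/R(j,S)$. This proves (6).

Let $k_0>k_1>\cdots$ be the values taken by $\lfloor\log_2R(j,v)\rfloor$ for $v\ne j$. They do not depend on $j$. Define $\sigma$ by $k_\sigma=\lfloor\log_2R(I,J)\rfloor$, and put
$$S(I,J)=\{v:R(J,v)\ge2^{k_\sigma}\}.$$
By (6), Lemma 2 applies with $\beta=4$.

To bound $H(\sigma)$, let $n_s$ be the size of an open resistance ball of radius $2^{k_s+1}$, so that $n_0=N$. Suppose that $k_{s+3}$ exists, and choose $v$ with $\lfloor\log_2R(j,v)\rfloor=k_{s+1}$. The open balls of radius $2^{k_{s+3}+1}\le2^{k_{s+1}-1}$ around $j$ and $v$ are disjoint. Both lie in the open ball of radius $2^{k_{s+1}+2}\le2^{k_s+1}$ around $j$. Hence $n_{s+3}\le n_s/2$.

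It follows that $\Pr(\sigma\ge s)\le n_s/N\le2^{-\lfloor s/3\rfloor}$, and so $\mathbb E\sigma\le5$. Lemmas 1 and 2, together with (3), give
$$\alpha(Q_{\rm u})\ge\log(N-2)-2-\log30\ge\log(N-2)-6.$$

For the cycle, take independent uniform nodes $K,I,J,V_1,\dots,V_s$. This changes the law of $(K,I,J)$ by $O(1/N)$ in total variation. Cut the cycle at $J$ and rescale it to $[0,1]$. Let $x$ and $z$ be the smallest and largest positions among $I,V_1,\dots,V_s$. We ignore coinciding nodes, which have vanishing probability.

All of $V_1,\dots,V_s$ lie in $B$ exactly when the RW, after first hitting one of $x,z$, reaches the other before $J$. Since $K$ is uniform, each of the two is hit first with probability $1/2$ by reflection. By the gambler's ruin formula, the event has conditional probability
$$\frac12\left(\frac xz+\frac{1-z}{1-x}\right).$$
In the limit, each ratio is distributed as the minimum of $s$ independent uniform variables on $[0,1]$. Hence $\mathbb E(|B|/N)^s\to1/(s+1)$, and $|B|/N$ is asymptotically uniform.

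Given $(X,J)$, the pair $(\sigma,M')$ determines $M$, where $M'$ is as in Appendix B. Since $\mathbb E\sigma+\mathbb EM'\le9$,
$$\Pr(|B|\le\varepsilon N)\le\frac9m+\frac{m^2\varepsilon N}{N-2}.$$
The choice $m=\lceil\varepsilon^{-1/3}\rceil$ shows that $\log(|B|/N)$ is uniformly integrable. By Lemma 1, the loss tends to $1$. ∎

### E. Proof of Lemma 4

All distances in this proof are resistances. Choose $o\in W$ to minimize the radius of a closed ball around $o$ that contains at least $m$ nodes of $W$.

The set $W\setminus\{o\}$ is covered by at most $1+\log\Lambda/\log(6/5)\le L$ shells of the form $\{v:r\le R(o,v)<6r/5\}$. One of these shells contains a set $U\subseteq W$ of exactly $4m$ nodes. Fix its radius $r$.

*Case 1: some $x\in U$ has at least $m$ nodes of $W$ within distance $2r/5$.* By the choice of $o$, the same holds for $o$. Put $d=R(o,x)\ge r$. Choose sets $A,A'\subseteq W$ of size $m$ within distance $2d/5$ of $o$ and $x$, respectively.

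All distances between $A$ and $A'$ lie in $[d/5,9d/5]$, so the two sets are disjoint. For $j\in A'$, Lemma 3 gives
$$R(j,A)\ge\frac12\left(\frac15+\frac35-\frac25\right)d=\frac d5.$$
With $x$ as the reference node, we likewise get $R(j,A')\ge d/5$ for $j\in A$.

Let $P=A\cup A'$, and let each node choose its destination uniformly from the opposite set. Lemma 2 applies with $\beta=9$, where $S(i,j)$ is the set opposite to $j$.

*Case 2: there is no such $x$.* Let $P=U$ and $S_j=\{v\in U:R(v,j)>2r/5\}$ for $j\in U$. Then $|S_j|>3m$, and Lemma 3 gives
$$R(j,S_j)\ge\frac12\left(\frac25+1-\frac65\right)r=\frac r{10}.$$
The diameter of $U$ is at most $12r/5$.

Consider the bipartite graph on two copies of $U$ that joins $j$ to $S_j$. By Hall's theorem, a bipartite graph with sides of size $4m$ and minimum degree at least $2m$ has a perfect matching. We can therefore remove $m$ disjoint perfect matchings one after another. Let $Q'$ be the average of their permutation matrices, and put $Q_P=(Q'+Q'^\top)/2$.

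This is a symmetric rule, and $Q_P(i,j)>0$ implies $i\in S_j$. Lemma 2 applies with $S(i,j)=S_j$ and $\beta=24$.

*Both cases.* The set $S(I,J)$ is determined by $J$, so $H(M\mid X,J)\le1+\log25$. All entries of $Q_P$ are at most $1/m$, and $|P|\le4m$. Hence
$$H(I\mid K,J)=H(I\mid K)+H(J\mid I)-H(J\mid K)\ge2\log m-\log(4m).$$
Lemma 1 completes the proof. ∎

### F. Proof of Theorem 3

Start with $W=V$. While $|W|\ge4L+1$, apply Lemma 4 and remove the resulting part $P$. Since $L>4$, each step removes at most a quarter of $W$. The final remainder thus has at least two nodes. We make it the last part and equip it with its own uniform rule.

Let $n_P$ be the size of $W$ just before the part $P$ is removed. In Lemma 4, we have $n<4L(m+1)+1\le9Lm$. Since $1+\log5400<10$, this gives
$$\alpha(Q_P)\ge\log n_P-\log\log(2\Lambda)-10.$$
The inequality also holds for the last part. There $n_P<30\log(2\Lambda)$, so the right side is negative.

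Let $Q_0$ be the block-diagonal rule with blocks $Q_P$, started uniformly. It is symmetric. Since $X_0$ reveals the part,
$$\alpha(Q_0)=\sum_P\frac{|P|}N\alpha(Q_P).$$
Moreover, $\sum_P|P|\log n_P\ge\log N!\ge N(\log N-1)$. Therefore
$$\alpha(Q_0)\ge\log N-\log\log(2\Lambda)-11.$$

Now set $Q=(1-\gamma)Q_0+\gamma Q_{\rm u}$. The matrix $Q_{\rm u}$ is negative definite on $\mathbf 1^\perp$, so $Q$ has gap at least $\gamma$.

Generate each of the transitions $K\to I$ and $I\to J$ by first tossing an independent coin that selects $Q_0$ or $Q_{\rm u}$. Conditioning on the two coins cannot increase $H(I\mid X,J,M)$. Thus
$$\alpha(Q)\ge(1-\gamma)^2\alpha(Q_0)\ge\alpha(Q_0)-2\gamma\log N.$$
The second bound of the theorem follows from $2\Lambda\le N^2$. The construction requires only resistances, sorting and bipartite matchings, so it runs in polynomial time.

Finally, let $h(u,v)=\mathbb E_uT_v$. Average the inequality $h(I,J)\le h(I,v)+h(v,J)$ over $v$. Since $I$ and $J$ are each uniform,
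$$\mathbb Eh(I,J)\le\frac2{N^2}\sum_{u,v}h(u,v).$$
This is at most twice the mean iteration time of $Q_{\rm u}$. ∎

### G. Proof of Theorem 4

All implied constants in this proof are absolute.

*The graphs.* A *diamond* is $K_4$ minus an edge, and its *tips* are its two nodes of degree two. A *chain of length $d$* consists of $d$ diamonds followed by a copy of $K_4$ with one subdivided edge. An edge joins the second tip of each diamond to the first tip of the next. The second tip of the last diamond is joined to the subdividing node. The first tip of the first diamond is the *root*.

Let $L$ now denote a large integer, and put $n=L4^L$. For each $l=1,\dots,L$, take $2^{2L-l}$ chains of length $L2^l$. There are fewer than $4^L$ chains in total. Identify their roots with the leaves of a tree $\mathcal T$ whose inner nodes have degree three and whose diameter is at most $4L$.

The resulting graph is connected, planar and $3$-regular. It has $N=4Ln+O(4^L)$ nodes, so successive orders have bounded ratios and
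$$L=\Theta(\log N),\qquad\log n=\log N-\log\log N+O(1).\tag{7}$$
A *leg* is a chain without its root. Every leg has at most $5n2^{-L}$ nodes.

*Classes of nodes.* Define
$$w(v)=4L+\min_{a\in\mathcal T}R(a,v),\qquad\chi(v)=\lfloor\log_2w(v)\rfloor,$$
and call $\chi(v)$ the *class* of $v$. The resistance between the tips of a diamond is $1$. Hence $w-4L\in[2s-2,2s]$ on the $s$-th diamond of a chain, where the final five nodes count as $s=d+1$. In particular, $4L\le w\le4L2^L$, so any two classes differ by at most $L$.

Every class has $O(n)$ nodes. Indeed, one leg contains $O(2^k)$ nodes of class $k$. On a chain of length $L2^l$ we have $w\le5L2^l$, so it meets class $k$ only if $2^l\ge2^k/(5L)$. At most $10n2^{-k}$ chains satisfy this. The tree contributes only $O(4^L)$ nodes.

The function $w$ is $1$-Lipschitz with respect to $R$, and $R(a,j)\le w(j)$ for all $a\in\mathcal T$. Suppose that $\chi(v)=\chi(j)+\delta$ with $\delta\ge2$. Then $w(v)\ge2^{\delta-1}w(j)$. By (2) and the triangle inequality, every $a\in\mathcal T$ satisfies
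$$\Pr\nolimits_a(T_v<T_j)\le\frac{R(a,j)}{R(v,j)}\le\frac{w(j)}{w(v)-w(j)}\le4\cdot2^{-\delta}.\tag{8}$$

*A short list of suspects.* Fix a rule and an iteration $g$. Write $i=J_g$, $j=J_{g+1}$ and $\Delta=\chi(i)-\chi(j)$. Define a label $\xi$ and a list $\mathcal C$ as follows.

- If $i$ and $j$ lie in the same leg, then $\xi=1$ and $\mathcal C$ is that leg.
- If $J_0,\dots,J_g$ lie in one leg and $j$ lies outside it, then $\xi=2$ and $\mathcal C=V$.
- Otherwise, $\xi=0$ and $\mathcal C=\{v\in\mathcal X_g:\chi(v)=\chi(j)+\Delta\}$.

The list contains $i$ and is determined by $(Y_g,\Delta,\xi)$. The events $\{\xi=2\}$ for different $g$ are disjoint, so their probability tends to zero as $g\to\infty$. With $\Delta^+=\max(\Delta,0)$, we claim that
$$\mathbb E\big[\,|\mathcal C|\ \big|\ (J_h)_{h\ge0}\big]=O\big(n2^{-\Delta^+}\big)\quad\text{whenever }\xi\ne2.\tag{9}$$
For $\xi=1$, this follows from the size of a leg and $\Delta\le L$. For $\xi=0$ and $\Delta\le1$, it follows from the size of a class.

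Now condition on a sequence $(J_h)$ with $\xi=0$ and $\Delta\ge2$. Then $i$ lies in a leg $F$ with root $a$, and $j\notin F$. There is a largest $h<g$ with $J_h\notin F$. Let $t_0$ be the first visit to $a$ at or after $\tau_h$, so that $t_0<\tau_{h+1}\le\tau_g$.

Fix a node $v\notin F$ in the class of $i$. If $j=a$, then $\mathcal X_g\subseteq F\cup\{a\}$, so $v\notin\mathcal X_g$. If $j\ne a$, then $v\in\mathcal X_g$ requires one of the following three events.

1. *The RW avoids $j$ during $[t_0,\tau_g]$.* It then hits $i$ before $j$ after time $t_0$, which has probability $\Pr_a(T_i<T_j)$.

2. *The RW visits $v$ during $[\tau_g,\tau_{g+1}]$.* It must leave $F$ through $a$, so this has probability $\Pr_a(T_v<T_j)$.

3. *During $[t_0,\tau_g]$, the RW visits $j$, and it visits $v$ after the last of these visits.* Split the excursions from $a$ after time $t_0$ into inner ones, which run in $F$, and outer ones, which avoid $F$. Since $J_{h+1},\dots,J_g\in F$, the number of outer excursions before $\tau_g$ is determined by the sequence of types and by the inner excursions. It is therefore independent of the sequence of outer excursions. These are i.i.d. excursions from $a$ in $G-F$, and their law is invariant under time reversal. Read backwards from $\tau_g$, they form an initial part of an RW from $a$ in $G-F$, which must hit $v$ before $j$. Deleting $F$ does not change the probability of hitting $v$ before $j$. So this event has probability at most $\Pr_a(T_v<T_j)$.

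By (8), the node $v$ belongs to $\mathcal X_g$ with probability at most $12\cdot2^{-\Delta}$. Summing over the class of $i$ and adding $|F|$ proves (9).

*The entropy bound.* Let $\theta=\mathbb E|\Delta|$. Stationarity gives $\mathbb E\Delta=0$, and hence $\mathbb E\Delta^+=\theta/2$. By (3), $H(\Delta)\le\log(1+\theta)+O(1)$. We also have
$$H(J_g\mid Y_g)\le H(\xi)+H(\Delta)+\mathbb E\log|\mathcal C|.$$
Apply Jensen's inequality conditionally on $(J_h)$, use (9), and let $g\to\infty$. Since $(\log2)/2>1/4$, we obtain
$$\bar\alpha(Q)\le\log n+\log(1+\theta)-\frac{\log2}2\,\theta+O(1)\le\log n-\frac\theta4+O(1).\tag{10}$$
Together with (7), this proves the first bound.

Finally, let $Q$ be fair with gap at least $\gamma$. Under the uniform distribution, every class has probability $O(1/L)$. Since $\chi$ takes integer values, $\operatorname{Var}\chi(J_g)=\Omega(L^2)$ for large $L$. The variational characterization of the gap gives $\mathbb E\Delta^2\ge2\gamma\operatorname{Var}\chi(J_g)$. As $|\Delta|\le L$, we conclude that
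$$\theta\ge\mathbb E\Delta^2/L=\Omega(\gamma L).$$
Inserting this into (10) and using (7) proves the second bound. ∎
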